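# Locating Clusterings – The Dimension of the Lattice of Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point of Euclidean space is determined by its distances to a few landmarks, and the number required reveals the dimension. We ask how many landmarks determine a clustering of $n$ points, under the distances axiomatized by Meilă (2005). For the whole lattice the answer is $\Theta(n)$, under both the variation of information and the Mirkin metric. With few clusters the two metrics part ways. Two-cluster partitions require $\Theta(n/\log n)$ landmarks under the Mirkin metric, but only $\Theta(\sqrt n\log n)$ under the variation of information, and $\Theta(\sqrt{n\log n})$ if the landmarks are chosen adaptively. With $K$ clusters, the variation of information locates all but a small fraction of the points with $\sqrt n\log n+n^{1/3}K^{2/3}$ landmarks, and no fewer, up to powers of $\log K$. Finally, no distance aligned with the lattice locates three-cluster partitions exactly with $o(n/\log n)$ fixed landmarks.

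## 1. Introduction

Meilă (2005) treats the set of all clusterings as a geometric space. Under a distance aligned with the lattice of partitions, chains become straight lines, and her impossibility theorem is explained by an analogy with Euclidean space. We take the analogy one step further and ask for the *dimension* of this space.

One notion of dimension uses nothing but distances. Exactly $m+1$ landmarks are needed to determine every point of $\mathbb R^m$ from its distances to them. For clusterings the corresponding number has a second meaning. An external evaluation reports the distance from a submitted clustering to a gold standard, so the dimension is the number of evaluations that give the gold standard away.

The answer depends strongly on the axioms. Alignment reduces a distance to a function of the join. Convex additivity makes that function a sum of separate measurements, one for each cluster of the landmark. The logarithmic scale forced by these axioms then lets many of the measurements be read from the sum, by unique factorization. As a result, the variation of information discloses a gold standard almost quadratically faster than the Mirkin, van Dongen or classification error metrics, at a rate governed by the distribution of the primes.

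We first define the dimension and find its order for the variation of information. We then turn to the other metrics and to the whole lattice, and end with two impossibility results. Proofs are collected after the conclusion.

## 2. Landmarks and the lattice of partitions

Let $D$ be a data set of $n$ points and $\Pi_K$ the set of its clusterings with at most $K$ clusters, $2\le K\le n$. The cluster of $G$ containing $x$ is $G(x)$, and $\hat 1$ is the clustering with one cluster. The *join* $G\times B$ consists of the nonempty intersections of clusters of $G$ with clusters of $B$. We call these *cells*.

We write $d_{VI},d_M,d_D,d_{CE}$ for the variation of information and the $n$-invariant Mirkin, van Dongen and classification error metrics. Thus $n\,d_{CE}(G,G')$ is the least number of points that must be moved to turn $G$ into $G'$. Logarithms are natural, $n$ is sufficiently large, and $c,C$ are positive constants that may change from line to line.

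**Dimension.** A *landmark* is any clustering of $D$. Let $\dim_d(n,K,\varepsilon)$ be the least number of landmarks $B_1,B_2,\dots$ such that, for all $G,G'\in\Pi_K$,

$$d(G,B_j)=d(G',B_j)\ \text{ for all } j\quad\Longrightarrow\quad d_{CE}(G,G')\le\varepsilon .$$

We omit $\varepsilon$ when it is $0$. Then $\dim_d(n,n)$ is the *metric dimension* of the lattice, in the sense of Slater (1975) and Harary and Melter (1976).

If each landmark may depend on the distances already observed, the worst-case number needed to find $G\in\Pi_K$ exactly is denoted $q_d(n,K)$.

**Reduction to the join.** Put $g(a)=a\log a$, with $g(0)=0$, and

$$F(G,B)=\sum_{A\in G}\sum_{S\in B}g(|A\cap S|).$$

Then

$$n\,d_{VI}(G,B)=F(G,\hat1)+F(B,\hat1)-2F(G,B).\tag{1}$$

The same formula gives $n^2d_M$ if $g(a)=a(a-1)$. Hence, at the price of the one landmark $\hat1$, observing distances is the same as observing values of $F$. We say that $B$ *separates* $G,G'$ if $F(G,B)\ne F(G',B)$.

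**Counting.** For either $g$, the increment $\Delta(a)=g(a)-g(a-1)$ is strictly increasing, and $g(1)=0$. Given a point $x$ and a set $S$, take the two landmarks consisting of $S\cup\{x\}$, respectively $S\setminus\{x\}$, and singletons. Their values of $F$ differ by

$$\Delta\bigl(|(S\cup\{x\})\cap G(x)|\bigr).\tag{2}$$

So two landmarks reveal $|S\cap G(x)|$.

**Prime coordinates.** Let $v_p(a)$ be the exponent of the prime $p$ in $a$. For the variation of information,

$$F(G,B)=\sum_p X_p\;p\log p,\qquad X_p=\sum_{\text{cells}}\frac ap\,v_p(a),\tag{3}$$

where $a$ is the size of the cell. The $X_p$ are nonnegative integers. The logarithms of the primes are linearly independent over $\mathbb Q$, so one value of $F$ reveals all the $X_p$.

## 3. The dimension under the variation of information

**Theorem 1** *For every $0\le\varepsilon\le 1/10$,*

$$c\sqrt n\log n\ \le\ \dim_{VI}(n,2,\varepsilon)\ \le\ C\sqrt n\log n .$$

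The landmarks that do most of the work have about $\sqrt n$ clusters, of graded sizes of order $\sqrt n$. Roughly one cell in $\log n$ has prime size, and each such cell contributes a constant amount of information. The lower bound shows that no fixed landmark does better.

For more clusters we first allow a small fraction of errors. Section 5 shows why this is necessary.

**Theorem 2** *Let $0<\varepsilon\le1/10$ and $T=\sqrt n\log n+n^{1/3}K^{2/3}$. For all $2\le K\le n$,*

$$\frac{c\,T}{\log K}\ \le\ \dim_{VI}(n,K,\varepsilon)\ \le\ C_\varepsilon\,T\log^3K .$$

Thus the dimension stays at $n^{1/2+o(1)}$ until $K$ reaches $n^{1/4}$, and grows polynomially afterwards.

Informally, a landmark is as informative as its cell sizes are varied. Displaying every size up to $y$ takes about $y^2$ points. But a landmark cluster meets $K$ equal gold clusters in cells whose sizes differ by only about $\sqrt y$. So it also takes about $\sqrt y$ landmark clusters, or $Ky^{3/2}$ points. The two requirements balance at $K=n^{1/4}$.

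An adaptive observer can do better, because points already classified can be assembled into cells of chosen sizes.

**Theorem 3** *For every fixed $K\ge2$, $\ q_{VI}(n,K)=\Theta(\sqrt{n\log n})$.*

The idea of reading many labels from one logarithmic score by unique factorization appears in Aggarwal et al. (2021), for the log-loss of a classifier; see also Whitehill (2018). There the observer submits numerical predictions and can write any primes into them. A clustering offers no such freedom. Each prime must be paid for in data points, and for a fixed landmark it is the unknown gold standard that decides which primes occur. These two restrictions produce the rates in Theorems 3 and 1 respectively.

## 4. Other metrics and the whole lattice

The next result uses only the strict convexity of $g$, so it covers both aligned metrics.

**Theorem 4** *For $d\in\{d_{VI},d_M\}$ and all $2\le K\le n$,*

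$$\dim_d(n,K)\le C\,\frac{n\log K}{\log n}.$$

*Under both metrics the lattice of partitions has metric dimension $\Theta(n)$.*

The bounded metrics of Meilă (2005) cannot improve on this rate, by the usual counting argument.

**Lemma 5** *If $d$ takes at most $V$ values on the clusterings of $D$, then $\dim_d(n,K,1/10)$ and $q_d(n,K)$ are at least $c\,n\log K/\log V$. For $d_M,d_D,d_{CE}$ they are therefore at least $c\,n\log K/\log n$.*

This settles the order of the dimension for the Mirkin metric, and hence the Rand index, for every $K$.

The rate $n/\log n$ is familiar from coin weighing (Erdős & Rényi, 1963) and Mastermind (Chvátal, 1983), and our use of random landmarks and union bounds follows that tradition. A Mirkin distance can count the co-clustered pairs inside a set. Reconstruction of graphs from such counts is well understood (Grebinski & Kucherov, 2000; Choi & Kim, 2010). The general bounds there depend on the number of edges, and give order $n^2/\log n$ for a clustering with large clusters.

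For a different oracle, which returns the number of clusters meeting a set, Chakrabarty and Liao (2024) learn a partition with $O(n)$ adaptive queries. Black et al. (2024) give near-linear randomized non-adaptive algorithms for that oracle. We know of no earlier work on the dimension under the variation of information.

## 5. Two impossibility results for aligned distances

Theorem 1 allows $\varepsilon=0$, while Theorem 2 does not. The obstacle is alignment itself.

**Theorem 6** *Let $d$ be a symmetric distance, additive with respect to refinement and to the join, and invariant under permutations of the data points. Then for every $K\ge3$,*

$$\dim_d(n,K)\ \ge\ \frac{n-1}{\log_2 n}-1 .$$

By Theorem 4 this is the correct order for $d_{VI}$ when $K\ge 3$ is fixed. A third cluster therefore raises the exact dimension from $\sqrt n\log n$ to $n/\log n$. The indistinguishable clusterings found in the proof differ in a single point.

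The second result goes in the opposite direction. Theorem 6 of Meilă (2005) concerns symmetric, aligned, convexly additive criteria for which the distance from $\hat1$ to $K$ equal clusters is a nondecreasing function of $K$ alone. It states that every such criterion is a multiple of $d_{VI}$. With Theorem 3 this gives the following.

**Corollary 7** *No nonzero criterion satisfying Meilă's axioms A1–A4 and A5.H keeps a gold standard with a bounded number of clusters hidden for more than $O(\sqrt{n\log n})$ exact evaluations.*

Each of $d_M,d_D,d_{CE}$ gives up at least one of these axioms, and each withstands order $n/\log n$ evaluations in the worst case.

## 6. Conclusion

The orders of growth obtained are as follows.

| Gold standard | Recovery | $d_{VI}$ | $d_M$ |
|---|---|---|---|
| $K=2$ | exact | $\sqrt n\log n$ | $n/\log n$ |
| fixed $K\ge3$ | exact | $n/\log n$ | $n/\log n$ |
| fixed $K$ | error $\varepsilon$ | $\sqrt n\log n$ | $n/\log n$ |
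| fixed $K$ | exact, adaptive | $\sqrt{n\log n}$ | $n/\log n$ |
| $K=n^\kappa$, $0<\kappa\le1$ | error $\varepsilon$ | $n^{\max\{1/2,\,(1+2\kappa)/3\}+o(1)}$ | $n$ |
| arbitrary | exact | $n$ | $n$ |

These are statements about exact distances. Since $e^F$ is an integer at most $n^n$, it is enough to know $d_{VI}$ to $O(n\log n)$ digits. Rounding it to $O(\log n)$ digits restores the lower bound of Lemma 5. So the results describe the geometry that the axioms impose, and they do not threaten benchmarks reported at ordinary precision.

We have not determined the power of $\log K$ in Theorem 2, nor $\dim_{VI}(n,K)$ and $q_{VI}(n,K)$ for intermediate $K$.

## Proofs

We use the prime number theorem and four standard facts.

- **(a)** For $x\ge0$ and $h>1$, the interval $(x,x+h]$ contains at most $2h/\log h$ primes (Montgomery & Vaughan, 1973).
- **(b)** A real linear form in independent fair bits, with $r$ nonzero coefficients, takes any given value with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le(r+1)^{-1/2}$ (Erdős, 1945). If $r$ is binomial with mean $\mu$, then $E(r+1)^{-1/2}\le\mu^{-1/2}$.
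- **(c)** A nonnegative integer variable with mean $\mu$ has entropy at most $\varphi(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$.
- **(d)** The outcome counts of $m\ge1$ independent identical trials are distributed as independent Poisson variables with the same means, conditioned on having sum $m$. This event has probability at least $1/(e\sqrt m)$. So the expectation of a nonnegative function of the counts is at most $e\sqrt m$ times its expectation in the Poisson model.

Except in the proof of Theorem 4, $g(a)=a\log a$. A *random $K$-clustering* is obtained by giving the points independent uniform labels from $\{1,\dots,K\}$. Below, $H$ denotes the entropy of a random object.

**Lemma 8** *Let $2\le K\le n/4$. Let $Y$ be a function on $\Pi_K$ such that $Y(G)=Y(G')$ implies $d_{CE}(G,G')\le1/10$. For a random $K$-clustering $G$, $\ H(Y(G))\ge\frac16 n\log K$.*

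**Proof** A clustering arises from at most $K!$ labelings, so $H(G)\ge\frac34n\log K$. Each fiber of $Y$ is covered by changing at most $n/10$ labels in one of its members. It therefore has at most $e^{0.326n}K^{n/10}$ elements. Hence $H(Y(G))\ge(0.65\log K-0.326)n\ge\frac16n\log K$. ∎

**Lemma 9** *Let $B$ be any landmark and $G$ a random $K$-clustering. Then $H(F(G,B))\le C(n/K)^{2/3}\log^2n$. If $K=2$, then $H(F(G,B))\le C\sqrt n/\log n$.*

**Proof** For the first bound put $y=(n/K)^{2/3}$. A cluster of $B$ of size $m$ has cells of binomial size with mean $\lambda=m/K$. By Bernstein's inequality, with probability at least $1-1/n$ every cell size is within $C(\sqrt\lambda+1)\log n$ of its mean.

For the clusters with $\lambda\le y$, these ranges contain $O(y\log n)$ integers altogether. The same holds for the other clusters, since for them $\sum\sqrt\lambda\le (n/K)/\sqrt y=y$. Now $F$ is determined by the number of cells of each size. So on this event it takes at most $(n+1)^{O(y\log n)}$ values. It takes at most $n^n$ values in all, and the first bound follows.

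Now let $K=2$. At most $\sqrt n/\log^2n$ clusters of $B$ are larger than $\sqrt n\log^2n$. Their contribution to $F$ has entropy $O(\sqrt n/\log n)$, so we discard them and define $X_p$ by (3) from the remaining clusters.

Let $P_0=\sqrt n/\log^2n$. Since $X_p\le n^2$, the primes $p\le P_0$ also contribute entropy $O(\sqrt n/\log n)$. For $p>P_0$, no remaining cell size is divisible by $p^2$, and a cell of size $qp$ adds $q$ to $X_p$.

Let $a$ be binomial $(m,\frac12)$ with $m\ge P_0$, and let $1\le q\le2\log^4n$ be an integer. We claim that

$$\Pr[a/q\text{ is prime}]\le\frac C{q\log n}.\tag{4}$$

Cut the positive integers into blocks of length $\ell=\lceil\sqrt m\rceil$. The law of $a$ is unimodal with largest atom $O(1/\ell)$, so the largest atoms of the blocks sum to $O(1/\ell)$. By (a), each block contains $O(\ell/(q\log n))$ integers $a$ with $a/q$ prime. This proves (4).

Consider the primes $p>P_0$ in $(P,2P]$, where $P=2^i\sqrt n\ge P_0/2$ and $i\in\mathbb Z$. Summing over the remaining clusters, of sizes $m$, gives

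$$\sum_p EX_p\ \le\ \sum_{\text{clusters}}2\sum_{q\le m/P}q\cdot\frac C{q\log n}\ \le\ \frac{C'n}{P\log n}.$$

By (a) there are at most $C'P/\log n$ such primes, after enlarging $C'$. By (c) and concavity,

$$\sum_pH(X_p)\le\frac{C'P}{\log n}\,\varphi\Bigl(\frac n{P^2}\Bigr)=\frac{C'\sqrt n}{\log n}\,2^i\varphi(4^{-i}).$$

The series $\sum_{i\in\mathbb Z}2^i\varphi(4^{-i})$ converges, which proves the second bound. ∎

For the upper bounds we use a *graded landmark* with $L$ labels. Each point independently receives label $j\in\{1,\dots,L\}$ with probability $\theta_j=2j/(L(L+1))$, and tosses an independent fair coin. Points with heads and the same label form a cluster. Points with tails are singletons.

**Lemma 10** *Fix $0<\delta\le1$. Let $y$ be sufficiently large, $L$ an integer with $\sqrt y\le L\le y$, $s=Ly$, and $\delta y/L\le k\le y/L$. Let $A_1,\dots,A_k$ be distinct clusters of $G$ with sizes in $[s/2,s]$. Let $U_1,\dots,U_k$ be disjoint sets, each a union of clusters of $G'$ that have at most $s$ points apiece, with $|A_i\cap U_i|\ge\delta L$. Put $U=\bigcup_iU_i$, and assume one of the following:*

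1. *$|A_i\setminus U|\ge\delta s$ for every $i$.*
2. *$k=1$, $U$ is a single cluster, $|A_1\cap U|\ge\delta s$ and $|A_1\setminus U|\ge\delta L$.*

*Then a graded landmark with $L$ labels fails to separate $G,G'$ with probability at most $\exp(-c_\delta\,y/\log y)$.*

**Proof** Constants may depend on $\delta$. Let $Z=F(G,B)-F(G',B)$, and let $\mathcal P$ be the set of primes in $[y/10,y/5]$. Then $|\mathcal P|\ge cy/\log y$.

*Switches.* Choose $T_i\subseteq A_i\cap U_i$ of size $\lceil\delta L\rceil$. Call $(i,j)$ *active* if $j\ge L/20$ and exactly one point $x\in T_i$ has label $j$. We call $x$ its switch. Note that $1/(20L)\le\theta_j\le2/L$ for $j\ge L/20$.

Let $a_{ij}-1$ count the points of $A_i\setminus T_i$ with heads and label $j$. For active $(i,j)$, let $a'_{ij}-1$ count such points in $G'(x)\setminus T_i$. No other point of $\bigcup_i T_i$ with label $j$ lies in $G(x)$ or $G'(x)$. So turning the coin of $x$ from tails to heads adds

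$$z_{ij}=\Delta(a_{ij})-\Delta(a'_{ij})$$

to $Z$, whatever the other switches show.

Let $R$ be the number of $p\in\mathcal P$ such that $a_{ij}=p\ne a'_{ij}$ for some active pair. The coefficient of $\log p$ in $\Delta(a)$ equals $p$ exactly when $a=p$. Hence each of these $R$ primes occurs in some $z_{ij}$.

A positive integer at most $s\le y^2$ has at most two prime factors in $\mathcal P$, so each $z_{ij}$ involves at most eight primes of $\mathcal P$. It follows that at least $R/8$ of the $z_{ij}$ are linearly independent over $\mathbb Q$. Given everything else, at most one setting of their coins makes $Z=0$. Thus

$$\Pr[Z=0]\le E\,2^{-R/8}.\tag{5}$$

*Collecting primes.* Suppose that independent variables $Y_{ij}$ satisfy $\sum_{i,j}\Pr[Y_{ij}=p]\ge\gamma$ for every $p\in\mathcal P$. Let $R^*$ be the number of elements of $\mathcal P$ among their values. Then $E\,2^{-R^*}$ is the probability that an independent uniformly random subset $Q\subseteq\mathcal P$ contains none of the values. Therefore

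$$E\,2^{-R^*}\le E\,e^{-\gamma|Q|}=\Bigl(\frac{1+e^{-\gamma}}2\Bigr)^{|\mathcal P|}.\tag{6}$$

To obtain independence we apply (d) to $O(k)$ disjoint sets of size at most $s$. Since $k\le\sqrt y$, this costs a factor $\exp(O(\sqrt y\log y))$, which is negligible against $\exp(cy/\log y)$.

For fixed $i$, the means $\lambda_{ij}=E(a_{ij}-1)=|A_i\setminus T_i|\,\theta_j/2$ form an arithmetic progression in $j$. Its first term and its step are at most $y/L\le\sqrt y$, and its last term is at least $y/4$. So for each $i$ and each $p\in\mathcal P$, at least $L/\sqrt y$ labels satisfy

$$|\lambda_{ij}-(p-1)|\le\sqrt y,\tag{7}$$

and all of them have $j\ge L/20$. For each $p$ this gives at least $kL/\sqrt y\ge\delta\sqrt y$ pairs $(i,j)$.

By Stirling's formula, a Poisson variable with mean $\Theta(y)$ takes each value within $O(\sqrt y)$ of its mean with probability at least $c/\sqrt y$. It takes no value with probability above $C/\sqrt y$.

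*Case 1.* Let $R_0$ count the primes of $\mathcal P$ equal to $a_{ij}$ for some active pair. Let $N$ count the active pairs with $a_{ij}=a'_{ij}$. Then $R\ge R_0-N$.

Apply (d) to the sets $T_i$ and $A_i\setminus T_i$. Put $Y_{ij}=a_{ij}$ for active pairs and $Y_{ij}=0$ otherwise. In the Poisson model these variables are independent, and each pair with $j\ge L/20$ is active with probability at least $c$. So (7) implies $\Pr[Y_{ij}=p]\ge c/\sqrt y$. Now (6) gives $E\,2^{-R_0}\le\exp(-cy/\log y)$ in the original model.

To bound $N$, condition on all labels and coins outside the sets $A_i\setminus U$. This fixes the active pairs and all $a'_{ij}$. Apply (d) to the sets $A_i\setminus U$. Each active $a_{ij}$ becomes a constant plus an independent Poisson variable with mean $\Theta(y)$. There are at most $kL\le y$ active pairs, so

$$E\,2^N\le e^{O(\sqrt y\log y)}\,(1+C/\sqrt y)^{y}=e^{O(\sqrt y\log y)}.$$

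By the Jensen and Cauchy–Schwarz inequalities, $E\,2^{-R/8}\le(E\,2^{-R_0}\cdot E\,2^N)^{1/8}$. With (5), this completes the case.

*Case 2.* Apply (d) to $T_1$, $(A_1\cap U)\setminus T_1$, $A_1\setminus U$ and $U\setminus A_1$. For a label $j\ge L/20$, let $I,J,J'$ count the heads with that label in the last three sets. Then $a_{1j}=1+I+J$ and $a'_{1j}=1+I+J'$.

Since $EJ\ge\delta/40$, we have $\Pr[J\ne J']\ge c$. By Chebyshev's inequality, with probability at least $c/2$ both $J\ne J'$ and $|J-EJ|\le C\sqrt y$. Also $EI=\Theta(y)$. So (7) implies that, with probability at least $c/\sqrt y$, the pair is active and $a_{1j}=p\ne a'_{1j}$.

Put $Y_{1j}=a_{1j}$ if the pair is active and $a_{1j}\ne a'_{1j}$, and $Y_{1j}=0$ otherwise. Then (6) gives $E\,2^{-R}\le\exp(-cy/\log y)$. Jensen's inequality and (5) finish the proof. ∎

**Proof of Theorem 1** Suppose $M$ landmarks suffice for $\varepsilon=1/10$. By (1), their distances are determined by $M+1$ values of $F$. Lemmas 8 and 9 give $(M+1)\,C\sqrt n/\log n\ge\frac16n\log2$, which is the lower bound.

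For the upper bound, first let $G,G'\in\Pi_2$ satisfy $n\,d_{CE}(G,G')\ge\sqrt n$. There are clusters $A\in G$ and $A'\in G'$ with $|A\cap A'|\ge n/4$, and necessarily $|A\triangle A'|\ge\sqrt n$. By symmetry assume $|A|\ge|A'|$, so that $|A\setminus A'|\ge\sqrt n/2$.

Case 2 of Lemma 10 applies with $L=\lfloor\sqrt n/2\rfloor$, $s=|A|$ and $\delta=1/5$. One graded landmark thus fails with probability at most $\exp(-c\sqrt n/\log n)$. There are at most $4^n$ pairs, so some $O(\sqrt n\log n)$ landmarks separate them all.

For the remaining pairs, fix a point $x$. Then $G(x)\triangle G'(x)$ is $E$ or $D\setminus E$, for some set $E$ with $0<|E|<\sqrt n$. In either case, if $|S|$ is even,

$$|S\cap G(x)|+|S\cap G'(x)|\equiv|S\cap E|\pmod2 .$$

For a uniformly random set $S$ of even size, the right side is odd with probability $1/2$. There are at most $n^{\sqrt n}$ sets $E$, so some $O(\sqrt n\log n)$ sets $S$ detect them all. By (2), each costs two landmarks. ∎

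**Proof of Theorem 2** The dimension is nondecreasing in $K$, so it is at least $c\sqrt n\log n$ by Theorem 1. This proves the lower bound for $K\le n^{1/4}$. For $n^{1/4}<K\le n/4$, Lemmas 8 and 9 give the further bound

$$\frac{c\,n\log K}{(n/K)^{2/3}\log^2n}\ \ge\ \frac{c\,n^{1/3}K^{2/3}}{\log K}.$$

Larger $K$ follow by monotonicity.

For the upper bound, constants may depend on $\varepsilon$. If $n/K$ is bounded, Theorem 4 suffices, so assume that it is large. Let $G,G'\in\Pi_K$ have $d_{CE}(G,G')>\varepsilon$. We construct the sets required in case 1 of Lemma 10.

*Choosing a scale.* The cells that occupy more than half of both their clusters form a matching. So more than $\varepsilon n$ points lie outside such cells. After possibly exchanging $G$ and $G'$, the set

$$W=\{x:\ |G'(x)|\le|G(x)|,\ \ |G(x)\cap G'(x)|\le|G(x)|/2\}$$

has at least $\varepsilon n/2$ points.

Discard the clusters of $G$ smaller than $\varepsilon n/(8K)$, and those in which $W$ has density below $\varepsilon/8$. At least $\varepsilon n/4$ points remain. Hence for one of the $O(\log K)$ powers of two $s\in[\varepsilon n/(8K),2n]$, the remaining clusters with sizes in $(s/2,s]$ form a nonempty family $\mathcal A$ with $|\mathcal A|s\ge cn/\log K$. With $\eta=\varepsilon/32$, each of them contains at least $2\eta s$ points of $W$.

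Put

$$y_0=\min\bigl\{s^{2/3},\ \max(s,\,n/\log K)^{1/2}\bigr\}.$$

Round $s/y_0$ up or down to an integer $L\in[s^{1/3},s^{1/2}]$, and let $y=s/L$. Then $L$ depends only on $n,K,s$, and

$$\sqrt y\le L\le y,\qquad|\mathcal A|\ge c\,y/L,\qquad y\ge c\min\{(n/K)^{2/3},(n/\log K)^{1/2}\}.$$

*Choosing the sets.* The set $W$ is a union of cells of $G\times G'$. Call one of these cells large if it has at least $L$ points, and small otherwise.

Suppose first that at least half the clusters of $\mathcal A$ have at least $\eta s$ points in large cells. Repeatedly select such a cell and delete the cells sharing its $G$-cluster or its $G'$-cluster. Each step deletes at most $2s$ points, so at least $\eta|\mathcal A|/4$ cells are selected. Keep all of them, or $\lfloor y/L\rfloor$ if there are more. Let $A_i,U_i$ be the two clusters of the $i$th cell.

Otherwise at least half the clusters of $\mathcal A$ contain more than $\eta s/L=\eta y$ small cells. Take all of these as the $A_i$, or $\lfloor y/L\rfloor$ if there are more. For each in turn, choose $\lfloor\eta L\rfloor$ small cells whose $G'$-clusters have not been used, and let $U_i$ be the union of those $G'$-clusters. This is possible because at most $\eta y$ clusters are used in all. Here $\lfloor\eta L\rfloor\le|A_i\cap U_i|\le\eta L^2\le\eta s$.

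In both situations there are at least $cy/L$ indices, the $U_i$ are disjoint, and $|A_i\setminus U_i|\ge s/4$.

Now retain each index independently with probability $1/2$. By symmetry, with probability at least $1/4$ the index $i$ is retained and at least half of $A_i\setminus U_i$ avoids all the retained sets $U_{i'}$. Fix an outcome in which this holds for at least a quarter of the indices, and keep only those. They satisfy case 1 of Lemma 10, with $\delta$ depending only on $\varepsilon$.

*The union bound.* There are at most $K^{2n}$ pairs $G,G'$. For each $s$, some $O(n\log K\log y/y)$ graded landmarks therefore separate all the pairs assigned to $s$. Summing over $s$ gives

$$O\Bigl(\log^2K\,\log n\,\bigl(n^{1/3}K^{2/3}+\sqrt{n\log K}\bigr)\Bigr).$$

If $K\le n^{1/4}$ then $n^{1/3}K^{2/3}\le\sqrt n$, and otherwise $\log n\le4\log K$. In both cases the total is $O(T\log^3K)$. ∎

**Proof of Theorem 3** For the lower bound we count the possible values of $F$, as one counts partitions into primes (Hardy & Ramanujan, 1917). By (3) and $F\le n\log n$, for every $t>0$ their number is at most

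$$e^{tn\log n}\prod_{p\le n}\bigl(1-e^{-tp\log p}\bigr)^{-1}.$$

Let $P=\sqrt{n\log n}$ and $t=1/(P\log n)$, and take logarithms. The first factor contributes $P/\log n$, and the primes $p\le n^{1/4}$ contribute $O(n^{1/4}\log n)$. For the other primes, $tp\log p\ge p/(4P)$. Grouping them into intervals $(2^iP,2^{i+1}P]$ and using (a), they contribute at most

$$\frac{CP}{\log n}\sum_{i\in\mathbb Z}2^i\log\frac1{1-e^{-2^i/4}}=O\Bigl(\frac P{\log n}\Bigr).$$

By (1), an evaluation thus has $\exp(O(\sqrt{n/\log n}))$ possible outcomes. Since $|\Pi_2|=2^{n-1}$, at least $c\sqrt{n\log n}$ evaluations are needed.

For the upper bound, suppose that $r\ge1$ points are known to lie in one cluster $A$. Let $p_1,\dots,p_b$ be the first $b$ primes, with $b$ maximal subject to $\sum(p_i-1)\le r$. Then $b\ge c\sqrt{r/\log(r+1)}$.

Given new points $x_1,\dots,x_b$, form a landmark whose $i$th cluster consists of $x_i$ and $p_i-1$ known points of $A$. Leave all other points as singletons. Then $F$ is a known constant plus $\sum_{x_i\in A}\Delta(p_i)$. The largest prime occurring in $\Delta(p)$ is $p$, so the $\Delta(p_i)$ are linearly independent over $\mathbb Q$. One evaluation therefore tests all $b$ points for membership in $A$.

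Let $t_K(m)$ be the number of values of $F$ needed to learn $G$ on a set of at most $m$ points that meets at most $K$ clusters. First learn $G$ on half of the set, rounded up. This finds a cluster containing at least a fraction $1/(2K)$ of the set. Test the other points against that cluster. What remains meets at most $K-1$ clusters. Hence

$$t_K(m)\le t_K(\lceil m/2\rceil)+C\sqrt{Km\log m}+t_{K-1}(m),$$

with $t_1(m)=t_K(1)=0$. Induction on $K$ and summation of a geometric series give $t_K(n)=O_K(\sqrt{n\log n})$. ∎

**Proof of Theorem 4** For $G\ne G'$, let $W=\{x:G(x)\ne G'(x)\}$ and $w=|W|$. The difference $Z=F(G,B)-F(G',B)$ depends on the pair only through $W$ and the two restrictions to $W$. For given $w$ there are at most $n^{3w}$ such triples. Put $\tau=n^{1/8}$ and $N(x)=G(x)\cup G'(x)$.

A *simple landmark* consists of a uniformly random set $S$ and singletons. Suppose that $x_1,\dots,x_m\in W$ have disjoint sets $N(x_i)$. Given $S$ outside these points, $Z$ is an affine function of the bits $[x_i\in S]$. The coefficient of the $i$th bit is

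$$\Delta\bigl(|(S\cup\{x_i\})\cap G(x_i)|\bigr)-\Delta\bigl(|(S\cup\{x_i\})\cap G'(x_i)|\bigr).$$

These coefficients are independent. Each is nonzero with probability at least $1/2$, because $G(x_i)\triangle G'(x_i)\neq\emptyset$. By (b),

$$\Pr[Z=0]\le\min\{3/4,\ Cm^{-1/2}\}.\tag{8}$$

We treat four classes of pairs, each with its own landmarks.

*(i) $w\le\sqrt n$.* By (8) with $m=1$ and a union bound over triples, $O(\sqrt n\log n)$ simple landmarks suffice.

*(ii) Some cell $I=A\cap A'$ with $A\ne A'$ has at least $\tau$ points.* Give the points independent uniform labels in $\{0,\dots,L-1\}$, where $L=\lceil\tau^{1/3}\rceil$. Points labeled $0$ are singletons, and each other label forms a cluster. For $j\ge1$, let $\alpha_j,\alpha'_j$ count label $j$ in $A\setminus A'$ and in $A'\setminus A$. Conditioning on all labels but one in $A\triangle A'$ shows that $\alpha=\alpha'$ has probability at most $1/L$.

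Otherwise take the first $j$ with $\alpha_j\ne\alpha'_j$. Condition on the set $J$ of points of $I$ labeled $0$ or $j$, and on all labels outside $J$. If $i$ points of $J$ have label $j$, then $Z$ is a constant plus $g(i+\alpha_j)-g(i+\alpha'_j)$. This is strictly monotone in $i$. By (b),

$$\Pr[Z=0]\le1/L+\sqrt{L/(2\tau)}=O(\tau^{-1/3}).$$

There are at most $K^{2n}$ pairs, so $O(n\log K/\log n)$ landmarks suffice.

If $K\le n^{1/8}$ these two classes are exhaustive, since $W$ consists of at most $K^2$ cells. For larger $K$ we may spend $O(n)$ landmarks on the other two classes.

*(iii) At least $w/2$ points have $|G(x)\triangle G'(x)|\ge\tau$.* For every $x\in D$, use (2) to measure $|S\cap G(x)|$ for $128$ uniformly random sets $S$, all chosen independently. By (b), a given pair passes all these tests with probability at most $\tau^{-32w}=n^{-4w}$. The union bound is $\sum_{w\ge2}n^{3w}n^{-4w}<1$.

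*(iv) All remaining pairs.* Here $w>\sqrt n$, and at least $w/2$ points of $W$ have $|N(x)|<2\tau$. For each such $x$, at most $8\tau^2$ such points $x'$ have $N(x')\cap N(x)\ne\emptyset$. A greedy choice therefore gives $m\ge n^{1/4}/16$ disjoint sets $N(x_i)$. By (8) and a union bound over at most $n^{2n}$ pairs, $O(n)$ simple landmarks suffice.

For the lower bound at $K=n$, consider the clusterings into $\lfloor n/2\rfloor$ pairs and at most one singleton. There are at least $\lfloor n/2\rfloor!$ of them. On these clusterings $F(\cdot,\hat1)$ is constant, and each $F(\cdot,B)$ takes at most $n/2+1$ values. Hence $\Omega(n)$ landmarks are needed. ∎

**Proof of Lemma 5** The outcomes of $M$ evaluations, adaptive or not, have entropy at most $M\log V$. Apply Lemma 8, replacing $K$ by $\lfloor n/4\rfloor$ if it is larger. The numbers $n^2d_M$, $2n\,d_D$ and $n\,d_{CE}$ are integers in $[0,n^2]$. ∎

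**Proof of Theorem 6** Let $f(G)=d(\hat1,G)$. The two additivity properties give

$$d(G,B)=2f(G\times B)-f(G)-f(B).$$

By invariance, $f$ depends only on the multiset of cluster sizes.

Suppose we have $M$ landmarks with $n^{M+1}<2^{n-1}$. Add $B_0=\hat1$ and fix a point $x$. By the pigeonhole principle, two distinct sets $S,S'\subseteq D\setminus\{x\}$ satisfy $|S\cap B_j(x)|=|S'\cap B_j(x)|$ for $j=0,\dots,M$. Removing their intersection makes them disjoint and preserves these equalities.

Let $G$ have the clusters $S\cup\{x\}$ and $S'$, and let $G'$ have the clusters $S$ and $S'\cup\{x\}$. In both, any remaining points form a third cluster. Then $G\ne G'$. Passing from $G\times B_j$ to $G'\times B_j$ only replaces two intersection sizes $(a+1,a)$ by $(a,a+1)$. So $f(G\times B_j)=f(G'\times B_j)$ for all $j$, and $j=0$ gives $f(G)=f(G')$. Every landmark is therefore equidistant from $G$ and $G'$. ∎
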